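# A Sharp Threshold for GOE Statistics in Signed Toeplitz Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckwith, Luo, Miller, Shen and Triantafillou connected structured random matrices to Wigner matrices by keeping the sign of each entry with probability $p$ and reversing it otherwise. They studied the limiting density of eigenvalues. We determine where the local statistics change. Let the unsigned $N\times N$ matrix be real symmetric Toeplitz, circulant or singly palindromic Toeplitz, with entries of mean 0, variance 1 and finite moments, and let $p\in[1/2,1]$ depend on $N$. If $N(1-p)\to\infty$, however slowly, then the ratios of any fixed number of consecutive gaps, averaged over the spectrum, converge in law to those of the Gaussian Orthogonal Ensemble. If the entries have a density $e^{-\psi}$ with $\psi\in C^2$ and $\psi''$ bounded, this condition is also necessary.

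The proofs show that most eigenvectors are delocalized, and deduce that even a very sparse set of sign changes acts on the spectrum as Dyson Brownian motion. Below the threshold, the small displacement rank of a Toeplitz matrix forces fluctuations of Poisson size, which the signs cannot remove.

**Contents.** 1. Introduction. 2. Resolvent Preliminaries. 3. Delocalizing the Eigenvectors. 4. Replacing the Signs by Gaussians. 5. Limiting Behavior above the Threshold. 6. Limiting Behavior below the Threshold. 7. Concluding Remarks and Future Work. Appendix A. Gaussian perturbations.

## 1. Introduction

### 1.1. Background

Random matrices are useful as models because their local statistics are universal. The gaps between the eigenvalues of a real Wigner matrix follow the law of the Gaussian Orthogonal Ensemble (GOE), whatever the distribution of the entries [EY, TV]. One would like to know how much independence this requires.

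Structured ensembles are a natural test. A symmetric Toeplitz matrix has only $N$ independent entries. Its limiting density is not the semicircle [BDJ, HM], and in the circulant and palindromic cases it is Gaussian [MMS]. Hammond and Miller [HM] conjectured Poisson spacings for Toeplitz matrices. Bogomolny and Giraud [Bo, BG] numerically found intermediate statistics in several families of small displacement rank.

Beckwith, Luo, Miller, Shen and Triantafillou [BLMST] asked how such an ensemble can be enlarged so as to behave like the full symmetric ensemble. They multiplied the entries by independent signs, positive with probability $p$. The limiting density is the semicircle at $p=1/2$, and for Toeplitz matrices it has unbounded support at every fixed $p>1/2$. See [BM] for further results on the density of Hadamard products. We answer their question for the gaps, where the transition occurs at the opposite end of the range of $p$.

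A signed matrix is a multiple of the unsigned one plus centered noise, so the closest earlier work concerns deformed matrices. Bulk universality is known for deformed Wigner matrices under assumptions on the deformation [LSSY]. For a Gaussian perturbation of relative variance $t$, it is known when $t\ge N^{-1+c}$ and the initial spectrum is regular below the scale $t$ [LSY]; see also [CNV] for the Hermitian case. Local laws for arbitrary deformations with Wigner noise were obtained recently in [CEH]. Universality for sparse matrices without a deformation is treated in [EKYY, HLY], and for regular graphs of fixed degree in [OA].

These results do not reach our setting. Near the threshold only a slowly growing number of signs change in each row, the variances of the noise depend on the unsigned matrix, and we assume no local regularity of its spectrum.

We use the following notation.

- **Unsigned ensembles.** Let $\mathfrak p$ be a fixed law with mean 0, variance 1 and finite moments; atoms are allowed. The matrix $A$ has entries $a_{ij}=b_{|i-j|}$. In the *Toeplitz* ensemble the $b_j$ are independent with law $\mathfrak p$. In the *circulant* and *singly palindromic* ensembles they are independent apart from the relations $b_j=b_{N-j}$ and $b_j=b_{N-1-j}$, respectively. We call $\mathfrak p$ *smooth* if it has a density $e^{-\psi}$ with $\psi\in C^2$ and $\psi''$ bounded.

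- **Signed ensembles.** Let $\mathcal E$ be a symmetric matrix of independent signs, independent of $A$, each equal to $1$ with probability $p=p_N\in[1/2,1]$. We study the entrywise product $H=A\circ\mathcal E$. Put $\theta=2p-1$ and $s=1-\theta^2$, so that $2(1-p)\le s\le4(1-p)$.

- **Matrices.** Eigenvalues are listed in increasing order. We write $\hat M=M/\sqrt N$ and $g_M(z)=\operatorname{tr}(M-z)^{-1}$, with unnormalized trace. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. The letter $Z$ denotes an independent GOE matrix with $\mathbb EZ_{ij}^2=1+\delta_{ij}$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

- **The GOE process.** $\mathrm{Sine}_1$ is the bulk limit of the GOE, with intensity one. It is simple, stationary, ergodic and determined by its correlation functions. The variance of its number of points in $[0,x]$ is $O(\log x)$ as $x\to\infty$ (see [AGZ, Me]).

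**Definition 1.1.** Fix $k\ge2$. For an increasing sequence $(\lambda_j)$ let
$$\mathbf g_j=\frac{(\lambda_{j+1}-\lambda_j,\ \dots,\ \lambda_{j+k}-\lambda_{j+k-1})}{\lambda_{j+k}-\lambda_j},$$
a point of the simplex (a fixed vertex if the denominator vanishes). For continuous $h$, let $\langle h\rangle$ be the expectation of $\sum_{\lambda_j\in[0,1]}h(\mathbf g_j)$ under $\mathrm{Sine}_1$. A sequence of random matrices has **GOE statistics** if $N^{-1}\sum_{j\le N-k}h(\mathbf g_j)\to\langle h\rangle$ in probability for all $k$ and $h$.

This definition involves no unfolding of the spectrum.

### 1.2. Results

Throughout, $A$ belongs to one of the three ensembles above.

**Theorem 1.2.**

1. *If $N(1-p)\to\infty$, then $A\circ\mathcal E$ has GOE statistics.*
2. *If $\mathfrak p$ is smooth, then $A\circ\mathcal E$ does not have GOE statistics along any subsequence on which $N(1-p)$ is bounded.*

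**Corollary 1.3.** *For smooth $\mathfrak p$, and in particular for Gaussian entries, $A\circ\mathcal E$ has GOE statistics if and only if the expected number of reversed signs in a row tends to infinity.*

We derive Theorem 1.2 from a description of the local point processes. Let $\varrho_0$ be $N$ times the density of the free convolution of the empirical spectral measure of $\theta A$ with the semicircle law of variance $sN$. Put
$$f(x)=\log(x-i)-2\log(x-4i)+\log(x-7i).$$
This function is bounded, $f=O(x^{-2})$, $f'=O(|x|^{-3})$ and $\int f=0$.

**Theorem 1.4.**

1. *Suppose $N(1-p)\to\infty$. Given $A$, choose $E$ with density $\varrho_0/N$, independently of $\mathcal E$. Then $\{\varrho_0(E)(\lambda_j(H)-E)\}_j$ converges in law to $\mathrm{Sine}_1$.*
2. *Suppose $N(1-p)$ is bounded, and let $E$ be independent and uniform on $[-2\sqrt N,2\sqrt N]$. The processes $\{\sqrt N(\lambda_j(M)-E)\}_j$ for $M=H$ and for $M=\theta A+\sqrt sZ$ have the same subsequential limits.*
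3. *In the setting of (2), suppose also that $\mathfrak p$ is smooth. There is $c>0$ such that every limit $\xi$ satisfies, for all large $R$,*
$$\mathbb P\Big(\Big|\sum_{x\in\xi}f(x/R)\Big|\ge c\sqrt R\Big)\ge c .$$

The idea that random sign changes imitate Dyson Brownian motion appears, for Bernoulli matrices, in Joyner and Smilansky [JS]. Our only input on universality is the theorem of Landon, Sosoe and Yau [LSY]. We also borrow an entropy estimate from Rudelson and Vershynin [RV], and the use of spectral averaging in Fourier variables from Sen and Virág [SV].

In §2 we collect facts about Gaussian perturbations of an arbitrary matrix, deferring one proof to Appendix A. We prove delocalization in §3, and use it in §4 to compare signs with Gaussians. The two sides of the threshold are treated in §5 and §6.

## 2. Resolvent Preliminaries

In this section $V$ is any deterministic real symmetric $N\times N$ matrix, with eigenvalues $v_j$, and $s>0$ is arbitrary.

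We recall Biane's description of the free convolution [Bi]. For $z\in\mathbb C^+$ the equation
$$\omega=z+s\,g_V(\omega)\tag{2.1}$$
has a unique solution $\omega_s(z)\in\mathbb C^+$. The function $g_{V,s}(z)=g_V(\omega_s(z))$ is the Stieltjes transform of a density $\varrho$ of mass $N$, namely $N$ times the free convolution with the semicircle law of variance $sN$.

For real $z=E$, equation (2.1) has a solution $\omega=x+i\ell\in\mathbb C^+$ exactly when $\varrho(E)>0$. That solution is unique, $x$ increases with $E$, and $\ell=\pi s\varrho(E)$. Uniqueness and Brouwer's theorem give the following principle, for $z\in\mathbb C^+\cup\mathbb R$.

**(F)** If $w\mapsto z+sg_V(w)$ maps a nonempty compact convex subset of $\mathbb C^+$ into itself, then that set contains $\omega_s(z)$.

When $\varrho=\varrho(E)>0$, the imaginary part of (2.1) shows that the weights $q_j=s|v_j-\omega|^{-2}$ sum to one. In particular, $\omega$ is within $\sqrt{sN}$ of the spectrum. Define
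$$m=g_V(\omega),\qquad T=\ell\varrho=\pi s\varrho^2,\qquad \sigma=\sum_jq_j\frac{\ell^2}{|v_j-\omega|^2}.$$
Thus $T$ is roughly the number of eigenvalues mixed by the perturbation. We have $|sg_V'(\omega)|\le1$ and $\operatorname{Re}(1-sg_V'(\omega))=2\sigma$. Since $d\omega/dE=(1-sg_V'(\omega))^{-1}$, it follows that $dx/dE\ge1/2$.

**Lemma 2.1.** *Let $J\ge100$, $\sigma\ge1/J$ and $0\le s'\le sJ^{-10}$. If $\operatorname{Im}\zeta\ge0$ and $|\zeta-E-s'm|\le\ell J^{-3}$, then $|g_{V,s-s'}(\zeta)-m|\le30\varrho J^{-2}$.*

*Proof.* The function $\Theta(w)=w-(s-s')g_V(w)$ satisfies $\Theta(\omega)=E+s'm$ and $|\Theta'(\omega)|\ge1/J$. For $|w-\omega|\le\ell/2$ we have $|\Theta''|\le16/\ell$ and $|g_V'|\le4/s$. By Rouché's theorem, $\Theta(w)=\zeta$ has a solution with $|w-\omega|\le2\ell J^{-2}$. This solution is $\omega_{s-s'}(\zeta)$. ∎

The next estimate uses the method of Haagerup and Thorbjørnsen [HT]. Its constants do not depend on the dimension.

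**Lemma 2.2.** *Let $\eta=\operatorname{Im}\zeta\ge\sqrt{10s}$, $g=g_{V+\sqrt sZ}(\zeta)$, $\bar g=\mathbb Eg$ and $w=\zeta+s\bar g$. Then $w=\omega_s(\zeta')$ for some $\zeta'$ with $|\zeta'-\zeta|\le2s/\eta$. Moreover, for $r\ge2$,*
$$|\bar g-g_V(w)|\le\frac2\eta\min\Big(1,\frac{s\operatorname{Im}\bar g}\eta\Big),\qquad \|g-\bar g\|_{L^r}\le C_r\Big(\sqrt{\frac{s\operatorname{Im}\bar g}{\eta^3}}+\frac s{\eta^3}\Big).$$

*Proof.* Let $G=(V+\sqrt sZ-\zeta)^{-1}$ and $B=(V-w)^{-1}$. Gaussian integration by parts gives
$$\bar g-g_V(w)=s\,\mathbb E[(g-\bar g)\operatorname{tr}BG]+s\,\mathbb E\operatorname{tr}BG^2 .$$
We have $\|G\|_2^2=\operatorname{Im}g/\eta$. Hence, as a function of standard Gaussians, $\operatorname{tr}BG$ has squared gradient at most $2s\|B\|^2\operatorname{Im}g/\eta^3$. The same holds with $I$ in place of $B$.

By the Poincaré inequality, the right side of the display is at most $2s\|B\|\operatorname{Im}\bar g/\eta$ in modulus. Since $\|B\|\le(\eta+s\operatorname{Im}\bar g)^{-1}$, the first bound follows, and we may take $\zeta'=w-sg_V(w)$. The $L^r$ Poincaré inequality gives
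$$\|g-\bar g\|_{L^r}^2\le C_rs\eta^{-3}(\operatorname{Im}\bar g+\|g-\bar g\|_{L^r}),$$
which implies the second bound. ∎

Combining the two lemmas, and using $\ell^2=\pi sT$, we obtain the following.

**Corollary 2.3.** *Let $J\ge100$, $\sigma\ge1/J$, $T\ge J^{100}$ and $s'=sJ^{-10}$. If $|\zeta-E-s'm|\le\ell J^{-3}/2$ and $\operatorname{Im}\zeta\ge\ell J^{-20}$, then*
$$\|g_{V+\sqrt{s-s'}Z}(\zeta)-m\|_{L^r}\le C_r\varrho J^{-2}.$$

Most energies are regular, whatever $V$ is.

**Lemma 2.4.** *Suppose $\|V\|_2^2\le2N^2$ and $s\le1$, and choose $E$ with density $\varrho/N$. For $u>0$, $t\ge1$ and $\beta_j\ge0$,*

*(a) $\mathbb P(\varrho\le u\sqrt N)\le Cu^{2/3}$;*

*(b) $\mathbb P(T\ge t,\ \sigma<T^{-1/100})\le Ct^{-1/400}$;*

*(c) $\displaystyle\mathbb E\Big[\frac1\varrho\sum_j\frac{\beta_j}{|v_j-\omega|};\ \ell\ge\frac1N\Big]\le\frac{C\log N}N\sum_j\beta_j$.*

*Proof.* Since $\mathbb EE^2\le3N$, the probability in (a) is at most $3/B^2+2Bu$ for every $B>0$.

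For (b), restrict to $T\in[u,2u]$, where $\ell$ is constant up to a factor $\sqrt2$. Using $\varrho\,dE\le2\ell\,dx/(\pi s)$, the expectation of $\sum_{|v_j-x|>B\ell}q_j$ on this set is at most $C/B$. When that sum is at most $1/2$, we have $\sigma\ge1/(2+2B^2)$. Take $B=u^{1/400}$ and sum over $u=t,2t,4t,\dots$.

For (c), use $dE\le2\,dx$ and $|x|\le3N$, and integrate each term. ∎

The following result is proved in Appendix A.

**Theorem 2.5.** *Along any sequence of triples $(V,s,E)$ with $T\to\infty$ and $\sigma\ge T^{-1/100}$, the process $\{\varrho(E)(\lambda_j(V+\sqrt sZ)-E)\}_j$ converges in law to $\mathrm{Sine}_1$.*

## 3. Delocalizing the Eigenvectors

With high probability,
$$\max_{i,j}|a_{ij}|\le N^{o(1)},\qquad \big\|(a_{ij}^2-1)_{i,j}\big\|\le N^{1/2+o(1)},\qquad\|A\|_2^2\le2N^2.\tag{3.1}$$
For the middle bound, the norm of a Toeplitz matrix is at most the supremum of its symbol. Here the symbol is a trigonometric polynomial whose $L^r(\mathbb P)$ norm at each point is $O_r(\sqrt N)$, so a union bound over a polynomial grid suffices.

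Fix $\delta=10^{-3}$ and $\gamma=10^{-8}$. For a real unit vector $u$, let
$$\beta(u)=\sum_iu(i)^2\,\mathbf 1\{u(i)^2>N^{-1+\delta}\}.$$

**Theorem 3.1.** *For every sequence $p_N\in[1/2,1]$, the following hold w.h.p.*

*(a) No interval of length $N^{1/4}$ contains more than $CN^{1-1/60}$ eigenvalues of $A$.*

*(b) Every real orthonormal eigenbasis $(u_j)$ of $A\circ\mathcal E$ satisfies $\sum_j\beta(u_j)\le N^{1-3\gamma}$.*

We work with the approximate spectral projections
$$F_x(M)=\eta^2\big((\hat M-x)^2+\eta^2\big)^{-1}=\eta\operatorname{Im}(\hat M-x-i\eta)^{-1}.$$
A palindromic matrix is a circulant of order $N-1$ with one added row and column. We shall reduce that case to the circulant one.

### 3.1. Near translation invariance

In this subsection $A$ is Toeplitz or circulant.

**Lemma 3.2.** *Let $S$ be an $n\times n$ unitary matrix whose eigenvalues are equally spaced on the circle. Suppose $\|[S^r,M]\|_2^2\le\Lambda r$ for all $r\ge1$. In the eigenbasis of $S$, with cyclic distance between indices,*
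$$\sum_{|k-l|\ge L}|M_{kl}|^2\le\Lambda n/L .$$

*Proof.* Average the hypothesis over $0\le r<\lceil n/L\rceil$. For $L\le d\le n/2$, the average of $|1-e^{2\pi ird/n}|^2$ is at least one. ∎

Let $S$ be the cyclic shift on $\mathbb C^N$, and let $1\le L\le N$ be an integer. Let $\Pi_a$ project onto the Fourier modes with $aL\le|k|<(a+1)L$, and put $\mathcal PM=\sum_a\Pi_aM\Pi_a$. Each $\Pi_a$ is a real symmetric circulant of rank at most $2L$.

Suppose $\|M\|\le1$ and the hypothesis of Lemma 3.2 holds with $\Lambda\ge1$. Apply the lemma at distance $\sqrt{\Lambda L}$, and bound trivially the rows within that distance of a block boundary. This gives
$$\|M-\mathcal PM\|_2^2\le CN\sqrt{\Lambda/L}.\tag{3.2}$$

The commutator $[S,A]$ is supported on one row and one column. Thus it has rank at most two, and $\mathbb E\|[S,\hat A]\|_1\le C$. It follows that $[S^r,F_x(A)]$ has rank at most $4r$, so (3.2) holds for $F_x(A)$ with $\Lambda=16$. For $U(t)=e^{it\hat A}$ we have
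$$\|[S^r,U(t)]\|_2^2\le2\|[S^r,U(t)]\|_1\le2r|t|\,\|[S,\hat A]\|_1.\tag{3.3}$$

**Lemma 3.3.** *If $N^{-1/10}\le\eta\le1$, then $\sum_{x\in\eta\mathbb Z}\|\mathbb EF_x(A)\|_2^2\le C\eta^{1/3}N$.*

*Proof.* First let the entries be Gaussian. Let $1\le t\le N^{1/6}$, and put $U=U(t)$ and $U_a=e^{it\hat A+i\pi\Pi_a}$. Adding $\pi\Pi_a/t$ to $\hat A$ translates the Gaussian vector $b$ by a vector of length at most $C\sqrt L/t$. This also bounds the change in total variation, so $\|\mathbb E(U-U_a)\|\le C\sqrt L/t$.

On the other hand, Duhamel's formula compares $U_a$ with $e^{it\hat A+i\pi}=-U$:
$$\|(U+U_a)\Pi_a\|_2\le\frac\pi t\int_0^t\|(1-\Pi_a)U(\tau)\Pi_a\|_2\,d\tau .$$
Square, sum over $a$, and use (3.2) and (3.3). As $2U=(U-U_a)+(U+U_a)$, we obtain
$$\|\mathbb EU\|_2^2\le CN\big(L/t^2+\sqrt{t/L}\big).$$
With $L=\lceil t^{5/3}\rceil$, this is at most $CNt^{-1/3}$.

Each $b_j$ multiplies a matrix of norm at most $2/\sqrt N$ in $\hat A$. Replacing the Gaussians one at a time by variables of law $\mathfrak p$ therefore changes $\mathbb EU(t)$ by $O(|t|^3/\sqrt N)$ in norm. Hence, for general $\mathfrak p$,
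$$\|\mathbb EU(t)\|_2^2\le CN(|t|^{-1/3}+t^6/N).$$
This bound is trivial outside $1\le|t|\le N^{1/6}$, so it holds for all $t$.

Since $F_x=\frac\eta2\int e^{-\eta|t|-itx}U(t)\,dt$, Plancherel's theorem gives $\int\|\mathbb EF_x\|_2^2\,dx\le C\eta^{4/3}N$. Finally, $0\le F_x\le CF_{x'}$ for $|x-x'|\le\eta$, which converts the integral to the sum. ∎

We use a concentration inequality for a real function $X$ of independent variables [BLM, Theorem 6.7]. Let $X^{(j)}$ be its value after the $j$th variable is changed. If $\sum_j\sup|X-X^{(j)}|^2\le\lambda^2$ at every point, then
$$\mathbb P(|X-\mathbb EX|>u\lambda)\le2e^{-u^2/2}.$$
We then say that $X$ has *scale* $\lambda$.

Condition on $\max|b_j|\le N^{o(1)}$, with the cutoff chosen so that this event has probability at least $1-N^{-9}$. The conditioning preserves independence and changes each $\mathbb EF_x$ by at most $2N^{-9}$ in norm. For deterministic real $B$,
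$$\operatorname{tr}BF_x(A)\quad\text{has scale}\quad N^{o(1)}\eta^{-2}\|B\|_2.\tag{3.4}$$
Indeed, the matrices $\partial\hat A/\partial b_j$ are orthogonal, with Hilbert–Schmidt norm at most $\sqrt2$ and operator norm at most $2/\sqrt N$. So the gradient of the trace has length at most $C\eta^{-1}\|B\|_2$, and each pure second derivative is at most $C\eta^{-2}N^{-1/2}\|B\|_2$.

*Proof of Theorem 3.1(a).* Take $\eta=N^{-1/10}$. By Lemma 3.3,
$$\mathbb E\operatorname{tr}F_x\le\sqrt N\,\|\mathbb EF_x\|_2\le CN^{1-1/60}.$$
Apply (3.4) with $B=I$, and take a union bound over $x\in\eta\mathbb Z$ with $|x|\le N$. The palindromic case follows by interlacing. ∎

### 3.2. Sparse vectors

Let $\mathcal S$ be the set of real unit vectors with at most $N^{1-\delta}$ nonzero entries, and put $\|X\|_{\mathcal S}=\sup_{v\in\mathcal S}|v^TXv|$. Note that $\beta(u)\le\sup_{v\in\mathcal S}\langle u,v\rangle^2$. Below, $\eta\to0$ and $x$ ranges over $\eta\mathbb Z\cap[-\eta^{-1/4},\eta^{-1/4}]$.

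**Lemma 3.4.** *Let $F'_x\ge0$ be random real matrices with means $M_x$, and let $Q_x$ be the spectral projection of $M_x$ onto $[0,\eta^{1/6}]$. Suppose that*

*(i) $\sum_x\|F_x(H)-F_x'\|_1\le\eta^{1/2}N$ w.h.p.;*

*(ii) $\sum_x\|M_x\|_2^2\le C\eta^{1/3}N$;*

*(iii) $\max_x\|Q_x(F'_x-M_x)Q_x\|_{\mathcal S}\le\eta$ w.h.p.*

*Then w.h.p. $\sum_j\beta(u_j)\le\eta^{1/10}N$ for every real orthonormal eigenbasis of $H$.*

*Proof.* We have $F_x(H)\le X_x+Y_x$, where
$$X_x=2Q_xF'_xQ_x,\qquad Y_x=2Q_x^\perp F'_xQ_x^\perp+|F_x(H)-F'_x|.$$
By (iii), w.h.p. $\|X_x\|_{\mathcal S}\le4\eta^{1/6}$ for all $x$. By (ii), $\mathbb E\sum_x\operatorname{tr}Q_x^\perp F'_x\le C\eta^{1/6}N$. Together with (i), this gives $\sum_x\operatorname{tr}Y_x\le\eta^{1/8}N$ w.h.p.

The spectral projection $P$ of $\hat H$ onto $[x,x+\eta)$ satisfies $P\le2(X_x+Y_x)$. By Douglas's factorization lemma [Do], $P=X_x^{1/2}C_1+Y_x^{1/2}C_2$ with $\|C_i\|^2\le2$. For $u_j$ in the range of $P$, it follows that
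$$\beta(u_j)\le4\|X_x\|_{\mathcal S}+2\|Y_x^{1/2}C_2u_j\|^2 .$$
The last terms sum to at most $4\operatorname{tr}Y_x$. By (3.1), the intervals miss only $O(\eta^{1/2}N)$ eigenvalues. ∎

*Proof of Theorem 3.1(b).* Put $\eta_1=N^{-\delta/1000}$, so that $\eta_1^{1/10}\le N^{-3\gamma}$. We verify the hypotheses of Lemma 3.4 in two cases.

**Few reversed signs: $s\le\eta_1^7$.** Take $\eta=\eta_1$, $L=\lceil\eta^{-10}\rceil$ and $F'_x=\mathcal PF_x(A)$. In the palindromic case, apply this definition to the circulant minor and pad with a zero row and column. The padded, normalized minor is w.h.p. within $O(1)$ of $\hat A$ in Hilbert–Schmidt norm.

Since $\mathbb E\|\hat H-\hat A\|_2^2\le2sN$, the resolvent identity and (3.2) show that w.h.p. $\|F_x(H)-F'_x\|_2\le C\eta^2\sqrt N$ for all $x$. This gives (i). Lemma 3.3 gives (ii).

For (iii), note that $Q_x$ commutes with every $\Pi_a$. Therefore
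$$v^TQ_xF'_xQ_xv=\operatorname{tr}\big(Q_x\mathcal P(vv^T)Q_x\,F_x(A)\big).$$
Let $|v|_*$ be the largest modulus of a Fourier coefficient of $v$. For vectors in the unit ball,
$$\|\mathcal P(vv^T-ww^T)\|_2\le2\max_a\|\Pi_a(v-w)\|\le C\sqrt L\,|v-w|_* .$$
By (3.4), the increments of our process in $v$ have scale $N^{o(1)}\eta^{-7}|v-w|_*$.

We bound the entropy by Maurey's sampling argument, as in [RV]. The set $N^{-(1-\delta)/2}\mathcal S$ lies in the convex hull of the vectors $\pm e_i$, whose Fourier coefficients have modulus $N^{-1/2}$. By Hoeffding's inequality, each point of that hull is within $C\sqrt{\log N/(kN)}$, in the norm $|\cdot|_*$, of an average of $k$ such vectors.

Thus $\mathcal S$ has radius at most $N^{-\delta/2}$, and its metric entropy at distance $uN^{-\delta/2}$ is at most $Cu^{-2}\log^2N$. For $u<1/N$ we use the volume bound $CN\log(N/u)$ instead. Dudley's inequality gives
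$$\mathbb E\|Q_x(F'_x-M_x)Q_x\|_{\mathcal S}\le\eta^{-7}N^{-\delta/2+o(1)}.$$
Markov's inequality and a union bound over $x$ prove (iii).

**Many reversed signs: $s>\eta_1^7$.** Condition on an $A$ satisfying (3.1). Take $\eta=\eta_1^{21}$, so that $s>\eta^{1/3}$, and let $F'_x=F_x(H)$. Then (i) is trivial.

Write $G=(\hat H-z)^{-1}$ with $z=x+i\eta$. For $\|v\|\le1$, reversing the sign at $(i,j)$ changes $v^TGv$ by at most
$$N^{o(1)}\Big(\frac{|(Gv)_i(Gv)_j|}{\sqrt N}+\frac{|(Gv)_i|^2+|(Gv)_j|^2}{N\eta}\Big).$$
Hence the real and imaginary parts of $v^TGv$ have scale $N^{-1/2+o(1)}\eta^{-3}$. Taking a $1/4$-net on each possible support uses $\exp(CN^{1-\delta}\log N)$ points. A union bound proves (iii).

For (ii), let $\bar G=\mathbb EG$, $\bar m=N^{-1}\operatorname{tr}\bar G$ and $W=H-\theta A$. A Taylor expansion in each entry of $W$ gives
$$\mathbb E\operatorname{tr}\bar G^*\hat WG=-\frac sN\sum_{i,j}a_{ij}^2\,\mathbb E\big[G_{jj}(G\bar G^*)_{ii}+G_{ji}(G\bar G^*)_{ji}\big]+O(N^{1/2+o(1)}\eta^{-4}).$$
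The second product contributes $O(N^{o(1)}\eta^{-3})$, by Cauchy–Schwarz. In the first, replace $a_{ij}^2$ by $1$ using (3.1). Then replace $N^{-1}\operatorname{tr}G$ by $\bar m$, using the concentration just proved. Since $(\hat H-z)G=I$, we get
$$\operatorname{tr}\bar G^*(\theta\hat A-z-s\bar m)\bar G=\operatorname{tr}\bar G^*+O(N^{1/2+o(1)}\eta^{-5}).$$
The imaginary part of this identity is
$$(\eta+s\operatorname{Im}\bar m)\|\bar G\|_2^2=N\operatorname{Im}\bar m+O(N^{1/2+o(1)}\eta^{-5}).$$
Thus $\|M_x\|_2^2\le2\eta^2N/s\le2\eta^{5/3}N$. There are $O(\eta^{-5/4})$ values of $x$, so (ii) follows. ∎

## 4. Replacing the Signs by Gaussians

Fix an $A$ satisfying (3.1), and put $K=N^{\gamma/10^4}$. A symmetric matrix $W$ is a *noise of strength $s$*, where $s\le1$, if its entries on and above the diagonal are independent and centered, and
$$|W_{ij}|\le2|a_{ij}|,\qquad\mathbb EW_{ij}^2=sa_{ij}^2,\qquad\mathbb E|W_{ij}|\le2s|a_{ij}|.$$
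Given $A$, the matrix $H-\theta A$ is an example.

**Lemma 4.1.** *Let $V$ be deterministic, with orthonormal eigenpairs $(v_j,u_j)$, and let $W$ be a noise of strength $s$. Let $\omega=x+i\ell$ and $\varrho>0$ satisfy $s\varrho\le\ell$, $T:=\ell\varrho\ge1$ and*
$$\varrho\le N^{1-3\delta},\qquad\sum_j\frac1{|v_j-\omega|}\le K\varrho,\qquad\sum_j\frac{\beta(u_j)}{|v_j-\omega|}\le N^{-2\gamma}\varrho.\tag{4.1}$$
*Let $\nu$ be a complex measure on $\{z\in\mathbb C^+:|z-x|\le K^2\ell\}$ with $\int(\ell/\operatorname{Im}z)^4\,d|\nu|\le K^{1000}$. Put $\mathcal L(M)=\varrho^{-1}\operatorname{Re}\int g_{V+M}\,d\nu$. Then, uniformly in these data and in $\|\Phi\|_{C^3}\le1$,*
$$\mathbb E\Phi(\mathcal L(W))-\mathbb E\Phi(\mathcal L(\sqrt sZ))=o(1).$$

*Proof.* We write $\lesssim$ for inequalities up to a factor $K^{4000}=N^{2\gamma/5}$. Put
$$y=K^3\ell,\quad z_0=x+iy,\quad\mathcal R=|V-z_0|^{-1},\quad r_i=\mathcal R_{ii},\quad\widetilde M=\mathcal R^{1/2}M\mathcal R^{1/2}.$$

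*Step 1: exceptional rows.* Let $B=\{i:r_i>N^{-1+2\delta}\varrho\}$. In the sum $r_i=\sum_ju_j(i)^2/|v_j-z_0|$, the terms with $u_j(i)^2\le N^{-1+\delta}$ contribute at most $KN^{-1+\delta}\varrho$. So (4.1) gives $\sum_{i\in B}r_i\le2N^{-2\gamma}\varrho$. Consequently
$$s\sum_{i,j}r_ir_j\le K^2T,\qquad s\sum_{i\in B}\sum_jr_ir_j\le2KN^{-2\gamma}T,\qquad s\sum_{i\notin B}r_i^2\le KN^{-1+2\delta}T.\tag{4.2}$$
Call a pair $\{i,j\}$ *soft* if $r_ir_j\le N^{-2\gamma}$, and *hard* otherwise. Outside $B$ we have $r_i\le N^{-\delta}$, so every hard pair meets $B$. The symmetric matrix unit $\Delta_{ij}$ satisfies $\|\widetilde\Delta_{ij}\|_1\le2\sqrt{r_ir_j}$.

*Step 2: derivatives.* Suppose $\|\widetilde M\|\le1/2$, and let $G(z)=(V+M-z)^{-1}$ and $G_0=G(z_0)$. Since $\mathcal R(V-z_0)$ is unitary, $\|\mathcal R^{-1/2}G_0\mathcal R^{-1/2}\|\le2$. We also have $\|\mathcal R\|\le1/y$ and
$$G=G_0+(z-z_0)G_0^2+(z-z_0)^2G_0GG_0,\qquad G^2=G_0\big(1+(z-z_0)G\big)^2G_0 .$$
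For $z$ in the support of $\nu$ and $\eta=\operatorname{Im}z$, these give
$$\|\mathcal R^{-1/2}G\mathcal R^{-1/2}\|\le Cy/\eta,\qquad\|\mathcal R^{-1/2}G^2\mathcal R^{-1/2}\|\le Cy/\eta^2.\tag{4.3}$$
So for $1\le k\le3$, the $k$th derivative of $g_{V+M}(z)$ in a direction $\Delta$ is at most $C\eta^{-1}(y/\eta)^k\|\widetilde\Delta\|_1^k$. With $F=\Phi\circ\mathcal L$, and using $T\ge1$,
$$|\partial_\Delta^kF(M)|\le K^{3100}T^{-1}\|\widetilde\Delta\|_1^k.\tag{4.4}$$

Now let $M$ be symmetric with independent entries. Suppose each entry is either $W_{ij}$ at a soft pair, or a centered Gaussian of variance at most $N^{o(1)}s$. The matrix variance of $\widetilde M$ is at most
$$N^{o(1)}s\|\mathcal R\|\operatorname{tr}\mathcal R\le N^{o(1)}K^{-2},$$
and its non-Gaussian summands have norm at most $N^{-\gamma+o(1)}$. The matrix Bernstein and Gaussian series inequalities [Tr] give $\|\widetilde M\|\le1/4$, outside an event of probability smaller than every power of $N$.

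The first three entrywise derivatives of $F$ are always bounded by a fixed power of $N$, because $\ell\ge1/N$. We may therefore ignore these exceptional events. We may likewise ignore the event that a Gaussian exceeds $\log N$ standard deviations.

*Step 3: removing the hard pairs.* Let $W^h$ be the part of $W$ on the hard pairs. Split $\widetilde W^h$ spectrally into a part of norm at most $1/4$ and a part of rank at most $4\|\widetilde W^h\|_1$. Apply (4.4) to the first. For the second, a rank one perturbation changes $g(z)$ by at most $\pi/\eta$. By (4.2),
$$\mathbb E|F(W)-F(W-W^h)|\le\frac{CK^{3100}}T\,\mathbb E\|\widetilde W^h\|_1\le\frac{K^{3101}}T\,sN^\gamma\sum_{\rm hard}r_ir_j\lesssim N^{-\gamma}.$$

*Step 4: the soft pairs.* Replace the soft entries one at a time by Gaussians of the same variance. All third absolute moments are at most $N^{o(1)}s$. By (4.4) and (4.2), the total error is at most
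$$K^{3101}T^{-1}s\sum_{\rm soft}(r_ir_j)^{3/2}\lesssim N^{-\gamma}.$$

*Step 5: the variances.* Interpolate linearly between the present variances and those of $\sqrt sZ$. The derivative of $\mathbb EF$ along this interpolation is
$$\frac s2\sum_{i\le j}\big(a_{ij}^2\mathbf 1_{\rm soft}-1-\delta_{ij}\big)\,\mathbb E\,\partial_{\Delta_{ij}}^2F .$$
The pairs meeting $B$, and the diagonal pairs, contribute $\lesssim N^{-\gamma}$ by (4.2) and (4.4).

For the other pairs, $\partial^2_{\Delta_{ij}}F$ is an integral of terms $X_{ii}Y_{jj}$ and $X_{ij}Y_{ij}$, with coefficients independent of $i,j$. Here $X$ and $Y$ are resolvents, their squares, or complex conjugates of these. Write $X=\mathcal R^{1/2}X'\mathcal R^{1/2}$, and similarly for $Y$. For any matrix $c$, both types of term satisfy
$$\Big|\sum_{i,j\notin B}c_{ij}\,(\text{term})_{ij}\Big|\le\|c\|\,\|X'\|\,\|Y'\|\sum_{i\notin B}r_i^2 .$$
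For $X_{ii}Y_{jj}$ this is immediate. For the other type, $X_{ij}Y_{ij}$ is the inner product of $(\mathcal R^{1/2}e_i)^{\otimes2}$ with $(X'\otimes Y')(\mathcal R^{1/2}e_j)^{\otimes2}$.

Take $c_{ij}=(a_{ij}^2-1)\mathbf 1_{i\ne j}$. By (3.1), (4.2) and (4.3), these pairs contribute $\lesssim N^{-1/2+2\delta}$. All the errors are $o(1)$. ∎

## 5. Limiting Behavior above the Threshold

Lemma 4.1 resolves individual eigenvalues only when $T$ is at most a small power of $N$. We reach that range by revealing the signs in stages.

*Proof of Theorem 1.4(1).* Put $J=K^2$, and fix an integer $k_*$, independent of $N$, with $J^{10k_*}\ge N^3$. Let
$$s_k=sJ^{-10k}\quad(0\le k\le k_*),\qquad s_{k_*+1}=0,\qquad\theta_k=\sqrt{1-s_k}.$$
Write $\mathcal E=\mathcal E_1\circ\dots\circ\mathcal E_{k_*+1}$, where the factors are independent and the signs in $\mathcal E_k$ have mean $\theta_{k-1}/\theta_k$. Define
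$$V_k=\theta_k\,A\circ\mathcal E_1\circ\dots\circ\mathcal E_k .$$
Let $\mathcal F_k$ be generated by $A,E,\mathcal E_1,\dots,\mathcal E_k$. Given $\mathcal F_k$, the matrix $H-V_k$ is a noise of strength $s_k$, and $V_{k+1}-V_k$ is a noise of strength $s_k-s_{k+1}$.

Let $\varrho_k,\omega_k,\ell_k,m_k,T_k,\sigma_k$ be the quantities of §2 for $(V_k,s_k,E)$. Put $t_N=\min(\sqrt{Ns},K)$, which tends to infinity. Call stage $k$ *good* if (3.1) and (4.1) hold, $T_k\ge t_N$, and $\sigma_k\ge T_k^{-1/100}$. (If $\theta=0$, use an eigenbasis of $A$ for $V_0$.) Theorem 3.1(b) applies to $A\circ\mathcal E_1\circ\dots\circ\mathcal E_k$. With Lemma 2.4(b,c) and Markov's inequality, it gives
$$\frac1N\,\mathbb E\int\varrho_k(E)\,\mathbf 1\{T_k\ge t_N,\ \varrho_k\le N^{1-3\delta},\ \text{stage }k\text{ is not good}\}\,dE\to0.\tag{5.1}$$

*The first stage.* By Lemma 2.4(a), $T_0\ge t_N$ w.h.p. We claim that w.h.p.
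$$\varrho_0\le CN^{1-1/120}.\tag{5.2}$$
For $s\ge1/2$ this follows from $\ell_0\le\sqrt{sN}$. For $s<1/2$, Theorem 3.1(a) gives
$$\pi\varrho_0=\operatorname{Im}g_{V_0}(\omega_0)\le CN^{1-1/60}/\ell_0+CN^{3/4}.$$
Since $\ell_0=\pi s\varrho_0\ge\varrho_0/N$, we obtain (5.2). By (5.1), stage 0 is good w.h.p.

At a good stage, (4.1) gives $|m_k|\le K\varrho_k$, so $|E-\operatorname{Re}\omega_k|\le K\ell_k$. It also gives $\sum_jq_j|v_j-\omega_k|/\ell_k\le K$. Hence $\sigma_k\ge1/J$, by Jensen's inequality.

*A good stage with $T_k>J^{100}$.* Let $\mathcal D$ be the closed disc with center $E+s_{k+1}m_k$ and radius $s_{k+1}\varrho_k$. Apply Corollary 2.3, and then Lemma 4.1 with $\nu=\delta_\zeta$ and $\nu=i\delta_\zeta$. For each $\zeta\in\mathcal D$ we obtain
$$g_{V_{k+1}}(\zeta)=m_k+o(\varrho_k)$$
in conditional probability. The bound $|g'|\le\operatorname{Im}g/\operatorname{Im}\zeta$ and a finite net make this uniform on $\mathcal D$. By (F), $\omega_{k+1}\in\mathcal D$ w.h.p. Therefore
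$$\varrho_{k+1}(E)=(1+o(1))\varrho_k(E)\quad\text{in conditional probability}.\tag{5.3}$$

*A good stage with $T_k\le J^{100}$.* Let $\phi\in C_c^\infty(\mathbb R)$ be real. The Helffer–Sjöstrand formula gives
$$\phi(\lambda)=\operatorname{Re}\int(\lambda-z)^{-1}\,d\nu_\phi(z),$$
where $\nu_\phi$ is carried by a bounded subset of $\mathbb C^+$ and $\int(\operatorname{Im}z)^{-4}d|\nu_\phi|<\infty$. After rescaling, the statistic $\sum_j\phi(\varrho_k(\lambda_j-E))$ is covered by Lemma 4.1, because $C_\phi T_k^4\le K^{1000}$.

Take $\Phi=\cos$ and $\Phi=\sin$, and apply Theorem 2.5. The conditional characteristic function of this statistic of $H$ converges to that for $\mathrm{Sine}_1$, uniformly over good stages.

*Conclusion.* Stop at the first stage that is not good or has $T_k\le J^{100}$. This is a stopping time for $(\mathcal F_k)$. It is at most $k_*$, since a good stage has $T_k\le\pi s_kN^2$.

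We show by induction that w.h.p. every stage reached is good and has $\varrho_k=(1+o(1))\varrho_0$. The second assertion follows from (5.3). For $k\ge1$ it implies $T_k\ge J^{89}$ and, by (5.2), $\varrho_k\le N^{1-3\delta}$. On the event $\varrho_0\le2\varrho_k$, the density of $E$ is at most $2\varrho_k/N$. Thus (5.1) shows that stage $k$ is good w.h.p.

So w.h.p. we stop at a good stage with $T_k\le J^{100}$ and $\varrho_k/\varrho_0\to1$. This proves the claim. ∎

*Proof of Theorem 1.2(1).* Let $\mathcal N(x)=\int_{-\infty}^x\varrho_0$. Given $A$ and $\mathcal E$, the variable $\mathcal N(E)$ is uniform on $[0,N]$. Apply Lemma 2.1 with $s'=0$ and $J=T_0^{1/100}$. It shows that w.h.p. $\varrho_0$ is constant up to a factor $1+o(1)$ within distance $T_0^{0.97}/\varrho_0(E)$ of $E$.

For continuous $h$ with $0\le h\le1$, set
$$Y_M=\frac1M\sum_{j:\ 0\le\mathcal N(\lambda_j)-\mathcal N(E)\le M}h(\mathbf g_j).$$
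By Theorem 1.4(1) and the ergodicity of $\mathrm{Sine}_1$, we have $Y_M\to\langle h\rangle$ in probability as $N\to\infty$ and then $M\to\infty$. Averaging over $E$ alone,
$$\frac1N\sum_jh(\mathbf g_j)\ge\mathbb E_E\,Y_M\ge\mathbb E_E\min(Y_M,1).$$
Hence the left side is at least $\langle h\rangle-o(1)$ in probability. The same argument for $1-h$ gives the upper bound. ∎

## 6. Limiting Behavior below the Threshold

From now on $Ns$ is bounded, possibly along a subsequence, so $\theta\to1$. The energy $E$ is uniform on $[-2\sqrt N,2\sqrt N]$. Put
$$D_R(M)=\sum_jf\big(\sqrt N(\lambda_j(M)-E)/R\big).$$

### 6.1. Fluctuations before the signs are applied

**Theorem 6.1.** *If $\mathfrak p$ is smooth, there is $c>0$ such that for all large $R$,*
$$\liminf_{N\to\infty}\mathbb P\big(|D_R(\theta A)|\ge c\sqrt R\big)\ge c.$$

We treat the Toeplitz case first. Divide the matrix and the energy by $\sqrt{2N}$. Thus $M=\theta A/\sqrt{2N}$, the energy $E$ is uniform on $[-\sqrt2,\sqrt2]$, and $D:=D_R(\theta A)=\operatorname{tr}f((M-E)/\eta)$ with $\eta=R/(\sqrt2N)$.

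For $1\le k\le N$, let $\vartheta_k=\pi(k-\frac12)/N$ and
$$\chi_{\pm k}(j)=(2N)^{-1/2}e^{\pm i(j-(N+1)/2)\vartheta_k},\qquad Q_k=\chi_k\chi_k^*+\chi_{-k}\chi_{-k}^*.$$
Define $d$ by $\theta b_j=\sqrt{2/N}\sum_kd_k\cos(j\vartheta_k)$. Then
$$M=\sum_kd_kQ_k,\qquad\sum_kQ_k=I .$$
The cosine transform is orthogonal apart from a factor $\sqrt2$ in the row $j=0$. So $d$ has a density $e^{-\Psi}$ with $\|\Psi''\|\le C$.

A density on the line whose logarithm has second derivative at least $-C$ is bounded by $\sqrt{C/2\pi}$, as one sees by integrating its Taylor lower bound. Hence the conditional density of each $d_k$, given the others, is bounded.

For a vector field $u$ put $\partial^*u=\sum_l(u_l\partial_l\Psi-\partial_lu_l)$, so that $\mathbb E[X\partial^*u]=\mathbb E[u\cdot\nabla X]$. For real $u$ and a weight $y\ge0$, two integrations by parts give
$$\mathbb E\,y(\partial^*u)^2=\mathbb E\Big[(u\cdot\nabla y)\partial^*u+y\,u^T\Psi''u+\sum_{l,n}\partial_n(yu_l)\,\partial_lu_n\Big].\tag{6.1}$$
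The fields and weights used below, and their derivatives, grow at most polynomially. This justifies the integrations.

Let $z_a=E+ia\eta$ for $a=1,4,7$, let $G(z)=(M-z)^{-1}$, and put $\Gamma_{kl}(z)=\chi_k^*G(z)\chi_l$. The argument is $z_1$ when omitted. Since $M$ is symmetric and commutes with the reversal of coordinates, $\Gamma_{kl}=\Gamma_{lk}=\Gamma_{-k,-l}$. For $1\le k,l\le N$ define
$$y_k=\operatorname{Im}\Gamma_{kk},\qquad w_k=\Gamma_{kk}(z_1)-2\Gamma_{kk}(z_4)+\Gamma_{kk}(z_7),\qquad\kappa_{kl}^2=\sum_{a,\pm}|\Gamma_{k,\pm l}(z_a)|^2.$$
Then
$$\partial_kD=2w_k,\qquad\partial_l\Gamma_{kk}=-\Gamma_{kl}^2-\Gamma_{k,-l}^2,\qquad\sum_{l,\pm}|\Gamma_{k,\pm l}(z_a)|^2=\frac{\operatorname{Im}\Gamma_{kk}(z_a)}{a\eta}\le\frac{y_k}\eta.\tag{6.2}$$
The resolvent identity and Cauchy–Schwarz give
$$|\Gamma_{k,\pm l}(z_a)-\Gamma_{k,\pm l}(z_{a'})|+|\operatorname{Im}\Gamma_{k,\pm l}|\le C\sqrt{y_ky_l}.\tag{6.3}$$
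In particular, $|w_k|\le Cy_k$.

We next use spectral averaging. As a function of $d_k$, the quantity $2y_k$ is the derivative of the argument of $\det(M-z_1)$, a polynomial of degree at most two. So the conditional expectation of $y_k$, given $E$ and the other variables, is bounded.

For a set $B$ of indices, let $Y_B=\eta\sum_{l\in B}y_l$. Changing $d_k$ changes $G$ by a matrix of rank at most two and norm at most $2/\eta$, and so changes $Y_B$ by at most $2$. Therefore
$$\mathbb E\,y_k(1+Y_B)\le C(1+\eta|B|),\qquad\mathbb E\Big(\sum_ky_k\Big)^2\le CN^2.\tag{6.4}$$

The bound $\mathbb Ey_k\le C$ holds at every point of $\mathbb C^+$, so the mean eigenvalue density of $M$ is at most $CN$. Averaging over $E$ now gives, for each of $a=1,4,7$,
$$\mathbb E\sum_k\operatorname{Im}\Gamma_{kk}(z_a)=\frac\pi{4\sqrt2}\,\mathbb E\#\{j:|\lambda_j(M)|\le\sqrt2\}+o(N).\tag{6.5}$$
The main term does not depend on $a$. It is at least $cN$, because $\mathbb E\operatorname{tr}M^2\le N/2$.

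**Lemma 6.2.** *For large $R$ and then large $N$, we have $\mathbb E\sum_k|w_k|^2/y_k\ge cN$, with $c>0$ independent of $R$.*

*Proof.* Let $L=\lceil L_0/\eta\rceil$, where $L_0$ is a large constant, and let $B_k=\{1\le l\le N:|l-k|<L\}$.

Extend the $\chi_k$ to $\mathbb C^{2N}$ by the same formula. They form an orthonormal eigenbasis of the skew-cyclic shift $S$, and $\Gamma$ is the matrix of $G\oplus0$ in this basis. The commutator of $M$ with the truncated shift has rank at most two. Hence $[S,G\oplus0]$ has rank at most four, and Lemma 3.2 applies with $\Lambda=16/\eta^2$. Treating the indices $k<L$ and $k>N-L$ by (6.2), we get
$$\mathbb E\sum_k\Big(\sum_{l\notin B_k}|\Gamma_{kl}|^2+\sum_l|\Gamma_{k,-l}|^2\Big)\le\frac{CN}{L\eta^2}+\frac{CL}\eta\le\frac{CN}\eta\Big(\frac1{L_0}+\frac{L_0}R\Big).\tag{6.6}$$

Fix $k$ and $\varepsilon>0$; we let $\varepsilon\to0$ with $N$ fixed. Define a field $u=u^{(k)}$ by
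$$\rho_l^2=|\Gamma_{kl}|^2+|\Gamma_{k,-l}|^2+\varepsilon,\qquad u_l=\mathbf 1_{l\in B_k}\,\overline{\Gamma_{kl}}^{\,2}/\rho_l^2 .$$
Then $|u_l|\le1$, and for $l\in B_k$,
$$\operatorname{Re}\big[u_l(\Gamma_{kl}^2+\Gamma_{k,-l}^2)\big]\ge|\Gamma_{kl}|^2-2|\Gamma_{k,-l}|^2-\varepsilon .$$
Bound the contributions of $z_4$ and $z_7$ to $u\cdot\nabla w_k$ in modulus, using (6.2). Since $1-\frac24-\frac17>0$, equations (6.5) and (6.6) give, for $L_0$ and then $R$ large,
$$-\operatorname{Re}\sum_k\mathbb E\big[w_k\,\partial^*u^{(k)}\big]=-\operatorname{Re}\sum_k\mathbb E\big[u^{(k)}\cdot\nabla w_k\big]\ge\frac{cN}\eta.\tag{6.7}$$

For $l,n\in B_k$, differentiation gives
$$|\partial_lu_n|\le C\kappa_{ln}\rho_l/\rho_n,\qquad|\partial_ny_k|\le\rho_n^2,\qquad\sum_n|\partial_ny_k|\le y_k/\eta .$$
Also $\sum_{l,n\in B_k}\kappa_{ln}^2\le3Y_{B_k}/\eta^2$ and $\sum_l\rho_l^2\le y_k/\eta+N\varepsilon$.

Apply (6.1) to the real and imaginary parts of $u$, with weight $y_k$. The first term is at most half the left side plus $\mathbb Ey_k/\eta^2$. The second is at most $CL$. The third is at most
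$$C\,\mathbb E\sum_{l,n\in B_k}\big(y_k\kappa_{ln}^2+\rho_l\rho_n\kappa_{ln}\big)\le C\eta^{-2}\,\mathbb E\,y_k(1+Y_{B_k})+O_N(\varepsilon).$$
By (6.4), it follows that $\mathbb E\,y_k|\partial^*u^{(k)}|^2\le C\eta^{-2}$, where $C$ depends on $L_0$. Cauchy–Schwarz in (6.7) completes the proof. ∎

*Proof of Theorem 6.1.* Consider the bounded field $u_k=\operatorname{Re}w_k/y_k$. By (6.2) and (6.3),
$$|\partial_lw_k|+|\partial_ly_k|\le C\kappa_{kl}\sqrt{y_ky_l},\qquad\text{so}\qquad|\partial_lu_k|\le C\kappa_{kl}\sqrt{y_l/y_k}.$$
The square roots cancel in the product $\partial_lu_k\,\partial_ku_l$. Thus (6.1) with $y=1$ gives
$$\mathbb E(\partial^*u)^2\le CN+C\,\mathbb E\sum_{k,l}\kappa_{kl}^2\le CN^2/R .$$
Integrate by parts against the truncation of $\operatorname{Re}D$ at $\pm t$. Do the same with imaginary parts, and add. With $\Xi=\sum_k|w_k|^2/y_k$, we find
$$\mathbb E[\Xi;\ |D|<t]\le CtN/\sqrt R .$$
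Lemma 6.2 gives $\mathbb E\Xi\ge cN$, and (6.4) gives $\mathbb E\Xi^2\le CN^2$. Take $t=c'\sqrt R$ with $c'$ small. Then $\mathbb E[\Xi;|D|\ge t]\ge cN/2$, and Cauchy–Schwarz proves the Toeplitz case.

For a circulant, take the $d_k$ to be the eigenvalues of $M$ at the frequencies $0\le k\le N/2$. The map from $b$ to $d$ and its inverse are again bounded. Omitting $k=0$ and $k=N/2$ changes $D$ by $O(1)$. Now $\Gamma$ is diagonal, with $\Gamma_{kk}(z)=(d_k-z)^{-1}$. Since $\mathbb P(|d_k|\le1)\ge1/3$, direct integration over $E$ gives $\mathbb E|w_k|^2/y_k\ge c$. The preceding paragraph then applies unchanged.

The palindromic case follows by applying this argument to the circulant minor. By interlacing, removing a row and column changes $D$ by $O(1)$. ∎

### 6.2. Applying the signs

We return to unnormalized matrices.

*Proof of Theorem 1.4(2).* The processes have mean density at most $1/4$, so they are tight. Apply Lemma 4.1 with $V=\theta A$, $x=E$, $\varrho=\sqrt N$ and $\ell=C/\sqrt N$, where $C\ge\max(1,Ns)$. Averaging over $E$ gives
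$$\mathbb E_E\sum_j\frac{\beta_j}{|v_j-\omega|}\le\frac{C\log N}{\sqrt N}\sum_j\beta_j$$
for any weights $\beta_j\ge0$. So (4.1) holds w.h.p., by Theorem 3.1(b). Smooth linear statistics are now compared exactly as in §5. ∎

*Proof of Theorem 1.4(3).* Put $V=\theta A$ and $\eta=R/\sqrt N$. The weak type $(1,1)$ inequality for the Cauchy transform states that
$$|\{E:|g_V(E+i\eta)|>t\}|\le CN/t.$$
So $|g_V(E+i\eta)|\le R^{1/10}\sqrt N$ outside an event of probability $CR^{-1/10}$. Fix $V$ and $E$ with this property.

By the Schwarz–Pick lemma, $|g_V|+\eta|g_V'|\le CR^{1/10}\sqrt N$ within distance $\eta/2$ of the segment $E+i[\eta,7\eta]$. For $\zeta$ on this segment and $R$ large, (F) places the point $w$ of Lemma 2.2 within $CR^{1/10}/\sqrt N$ of $\zeta$. That lemma then gives
$$\eta\,\mathbb E_Z|g_{V+\sqrt sZ}(\zeta)-g_V(\zeta)|\le CR^{1/5}.$$
The statistic $D_R$ is an integral of $g$ along the segment, against a measure of total variation $6\eta$. Hence
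$$\mathbb E_Z|D_R(V+\sqrt sZ)-D_R(V)|\le CR^{1/5}.$$
So Theorem 6.1 holds for $V+\sqrt sZ$, with a smaller $c$. Since $f$ is continuous and integrable, and the mean densities are bounded, $D_R$ converges in law along with the point process. Part (2) completes the proof. ∎

*Proof of Theorem 1.2(2).* Suppose that $H$ has GOE statistics along a subsequence with $Ns$ bounded. Let $\xi=(x_j)$ be a limit, as in Theorem 1.4(2), along a further subsequence. It is stationary, so it is almost surely empty or unbounded in both directions. For continuous $h\ge0$, Fatou's lemma gives
$$\mathbb E\sum_{j:\ 0<x_j<1,\ x_{j+k}>x_j}h(\mathbf g_j(\xi))\le\liminf\frac1{4N}\,\mathbb E\sum_jh(\mathbf g_j(H))=\frac{\langle h\rangle}4.$$
The same bound holds with the $k$ gaps centered at $x_j$. Since $k$ is arbitrary, $\xi$ is simple, and its Palm measure modulo dilations is dominated by that of $\mathrm{Sine}_1$.

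The counting function of $\mathrm{Sine}_1$ is almost surely $x+O(1+|x|^{2/5})$. This follows from the variance bound and the Borel–Cantelli lemma along $x=\pm n^{3/2}$. Hence the counting function of $\xi$ is almost surely $\alpha x+O(1+|x|^{2/5})$, for a random $\alpha\ge0$.

Since $\int f=0$, integration by parts gives $\sum_{x\in\xi}f(x/R)=O(R^{2/5})$ almost surely. This contradicts Theorem 1.4(3). ∎

## 7. Concluding Remarks and Future Work

The signed Toeplitz ensemble loses its structure at two very different rates. If $1/N\ll1-p\ll1$, the Hoffman–Wielandt inequality shows that its limiting density is still that of the unsigned ensemble. Its gaps are already those of the GOE.

Three questions remain. First, our proof of necessity integrates by parts in the entries, and does not cover discrete laws. Second, our results average over the spectrum; a statement at each fixed energy would need finer control of the density of the unsigned matrix. Third, Lemma 3.3 uses the fact that Fourier projections belong to the linear span of the ensemble. This fails for Hankel and highly palindromic matrices, and we do not determine their thresholds.

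## Appendix A. Gaussian perturbations

We use the following form of [LSY, Theorem 2.2].

**Theorem A.1 (Landon–Sosoe–Yau).** *Fix $\alpha,c,C>0$. Let $V$ be a deterministic $n\times n$ diagonal matrix with $\|V\|\le n^C$. Suppose that*
$$c\le n^{-1}\operatorname{Im}g_V(x+i\eta)\le C\qquad(|x|\le r,\ \eta_*\le\eta\le10),$$
*where $n^{-1+\alpha}\le\eta_*\le n^{-\alpha}$ and $r\le n^{-\alpha}$. If $n^\alpha\eta_*\le\tau\le n^{-\alpha}r^2$ and $|E|\le r/2$, then the correlation functions of $V+\sqrt{\tau/n}\,Z$ at $E$, rescaled by the free convolution density, converge to those of $\mathrm{Sine}_1$.*

In Theorem 2.5, $T$ may grow arbitrarily slowly compared with $N$. We reduce to a block whose dimension is a power of $T$.

*Proof of Theorem 2.5.* Rescale so that $\varrho(E)=1$. Then $\ell=T$, $s=T/\pi$ and $m=a+i\pi$ for some real $a$.

*Step 1: smoothing the spectrum.* Call a pair $(V',t)$ *flat* if, for some fixed $c>0$,
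$$g_{V'}(\zeta)=m+o(1)\quad\text{uniformly for}\quad|\zeta-E-ta|\le cT^{0.96},\ \ \operatorname{Im}\zeta\ge t^{0.9}.$$
Apply Corollary 2.3 with $J=T^{1/100}$ and a large moment. Take a union bound over a grid of $T^C$ points, and interpolate using $|g'|\le\operatorname{Im}g/\operatorname{Im}\zeta$. This shows that $(V+\sqrt{s-t}\,Z,t)$ is flat w.h.p. for $t=T^{0.9}/\pi$.

Suppose $(V',t)$ is flat, where $T^c\le t\le T^{0.9}$, and let $t'=t^{3/4}$. Apply (F) to the disc of radius $t$ about $\zeta+(t-t')m$. We get $g_{V',t-t'}(\zeta)=m+o(1)$ for $\zeta\in\mathbb C^+$ within $cT^{0.96}/2$ of $E+t'a$. Since $(t')^{0.9}=t^{0.675}$, Lemma 2.2 and another union bound show that $(V'+\sqrt{t-t'}\,Z,t')$ is flat w.h.p.

After a bounded number of steps, the remaining variance $t$ is at most $T^{1/10}$ and still tends to infinity. Condition on the noise already added, diagonalize, and translate the spectrum. It remains to treat $M=V+\sqrt tZ$, where $V$ is diagonal, $(V,t)$ is flat, and $E=-ta$.

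*Step 2: the inner block.* Put $n=t^8$. Write $V=V_1\oplus V_2$, where $V_1$ contains the entries in $[-n,n]$, and split $M$ and $Z$ accordingly.

Flatness at $\zeta=in$ gives $n_1:=\dim V_1\le Cn$ and $\operatorname{tr}V_2^{-2}\le C/n$. Using also flatness at $in/2$, we obtain for $|\zeta|\le n/2$
$$g_{V_2}(\zeta)=a+O(1),\qquad\operatorname{Im}g_{V_2}(\zeta)\le C\operatorname{Im}\zeta/n.\tag{A.1}$$
If in addition $\operatorname{Im}\zeta\ge t^{0.9}$, then
$$g_{V_1}(\zeta)=O(1),\qquad\operatorname{Im}g_{V_1}(\zeta)=\pi+o(1)+O(\operatorname{Im}\zeta/n).$$
In particular $n_1\asymp n$. By (F), the free convolution density of $(V_1,t)$ is $1+o(1)$ at every $E'=O(t)$.

Theorem A.1 applies to $V_1/n$, with $r=n^{-1/4}$, $\eta_*=t^{0.9}/n$ and $\tau=tn_1/n^2$. Its hypothesis for $\eta$ of order one holds because $\|V_1/n\|\le1$. Hence
$$\{\lambda_j(M_{11})-E'\}_j\ \Longrightarrow\ \mathrm{Sine}_1\qquad\text{uniformly for }E'=O(t).\tag{A.2}$$

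We have $\operatorname{Im}g_{V_1}(w)\le C$ whenever $\operatorname{Im}w\ge t$. Lemma 2.2, applied at the heights $t,2t,4t,\dots$ up to $n$, then gives $\mathbb E\operatorname{tr}|M_{11}-E'-it|^{-1}\le C\log n$. By (A.2), w.h.p. no eigenvalue of $M_{11}$ is within $1/\log t$ of $E'$. Therefore
$$\operatorname{tr}|M_{11}-E'|^{-1}\le t^2\quad\text{w.h.p.}\tag{A.3}$$

*Step 3: the outer block.* Apply Lemma 2.2 to $M_{22}$ at $\zeta=E+it$. By (A.1) and (F), the point $w$ lies in $\{|w|\le Ct,\ \operatorname{Im}w\ge t/2\}$. Hence $\bar g=a+O(1)$ and
$$\operatorname{Im}\bar g\le Ct/n+2t^{-1}\operatorname{Im}\bar g .$$
Thus $\mathbb E\operatorname{tr}((M_{22}-E)^2+t^2)^{-1}\le C/n$. By Markov's inequality and the fluctuation bound of Lemma 2.2, w.h.p.
$$\operatorname{tr}(M_{22}-E)^{-2}\le2t^{-7},\qquad g_{M_{22}}(E)=a+O(1).$$
Condition on such an $M_{22}$. For fixed real $x$, let $G_x=(M_{22}-E-x)^{-1}$ and $E_x=E+x+t\operatorname{tr}G_x$. Then $E_0=O(t)$ and $E_x=E_0+x+o(1)$.

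*Step 4: the coupling.* The Schur complement of $M_{22}-E-x$ in $M-E-x$ is
$$M_{11}-E_x-X,\qquad X=t\big(Z_{12}G_xZ_{12}^T-(\operatorname{tr}G_x)I\big).$$
Put $\mathcal R=|M_{11}-E_x|^{-1}$. The three blocks of $Z$ are independent. Wick's formula and (A.3) show that w.h.p.
$$\mathbb E_{Z_{12}}\|\mathcal R^{1/2}X\mathcal R^{1/2}\|_2^2\le2t^2\,(\operatorname{tr}G_x^2)(\operatorname{tr}\mathcal R)^2\le C/t .$$
When $\|\mathcal R^{1/2}X\mathcal R^{1/2}\|<1$, the Schur complement has the same inertia as $M_{11}-E_x$. The inertia of $M_{22}-E-x$ is constant for bounded $x$.

So for fixed $x<x'$, w.h.p. $M$ has as many eigenvalues in $[E+x,E+x')$ as $M_{11}$ has in $[E_x,E_{x'})$. The theorem follows from (A.2). ∎

## References

[AGZ] G. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

[BLMST] O. Beckwith, V. Luo, S. J. Miller, K. Shen and N. Triantafillou, *Distribution of eigenvalues of weighted, structured matrix ensembles*, arXiv:1112.3719.

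[Bi] P. Biane, *On the free convolution with a semi-circular distribution*, Indiana Univ. Math. J. 46 (1997).

[Bo] E. Bogomolny, *Spectral statistics of Toeplitz matrices*, arXiv:2006.01006.

[BG] E. Bogomolny and O. Giraud, *Statistical properties of structured random matrices*, arXiv:2012.14322.

[BM] A. Bose and S. S. Mukherjee, *Bulk behaviour of Schur–Hadamard products of symmetric random matrices*, arXiv:1402.2207.

[BLM] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[BDJ] W. Bryc, A. Dembo and T. Jiang, *Spectral measure of large random Hankel, Markov and Toeplitz matrices*, Ann. Probab. 34 (2006).

[CEH] G. Cipolloni, L. Erdős and J. Henheik, *On a Rosenzweig–Porter-type model*, arXiv:2607.02446.

[CNV] T. Claeys, T. Neuschel and M. Venker, *Boundaries of sine kernel universality for Gaussian perturbations of Hermitian matrices*, arXiv:1712.08432.

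[Do] R. G. Douglas, *On majorization, factorization, and range inclusion of operators on Hilbert space*, Proc. Amer. Math. Soc. 17 (1966).

[EKYY] L. Erdős, A. Knowles, H.-T. Yau and J. Yin, *Spectral statistics of Erdős–Rényi graphs II*, Comm. Math. Phys. 314 (2012).

[EY] L. Erdős and H.-T. Yau, *A Dynamical Approach to Random Matrix Theory*, American Mathematical Society, 2017.

[HT] U. Haagerup and S. Thorbjørnsen, *A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group*, Ann. of Math. 162 (2005).

[HM] C. Hammond and S. J. Miller, *Eigenvalue spacing distribution for the ensemble of real symmetric Toeplitz matrices*, arXiv:math/0312215.

[HLY] J. Huang, B. Landon and H.-T. Yau, *Bulk universality of sparse random matrices*, arXiv:1504.05170.

[JS] C. H. Joyner and U. Smilansky, *Spectral statistics of Bernoulli matrix ensembles: a random walk approach (I)*, J. Phys. A 48 (2015).

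[LSY] B. Landon, P. Sosoe and H.-T. Yau, *Fixed energy universality of Dyson Brownian motion*, Adv. Math. 346 (2019); arXiv:1609.09011.

[LSSY] J. O. Lee, K. Schnelli, B. Stetler and H.-T. Yau, *Bulk universality for deformed Wigner matrices*, arXiv:1405.6634.

[MMS] A. Massey, S. J. Miller and J. Sinsheimer, *Distribution of eigenvalues of real symmetric palindromic Toeplitz matrices and circulant matrices*, arXiv:math/0512146.

[Me] M. L. Mehta, *Random Matrices*, 3rd ed., Elsevier, 2004.

[OA] OpenAI, *GOE bulk universality for fixed-degree random regular graphs*, preprint, 2026, github.com/openai/math.

[RV] M. Rudelson and R. Vershynin, *On sparse reconstruction from Fourier and Gaussian measurements*, Comm. Pure Appl. Math. 61 (2008).

[SV] A. Sen and B. Virág, *Absolute continuity of the limiting eigenvalue distribution of the random Toeplitz matrix*, arXiv:1109.6463.

[TV] T. Tao and V. Vu, *Random matrices: universality of local eigenvalue statistics*, Acta Math. 206 (2011).

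[Tr] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).
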